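\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{MM}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\ar}{\mathit{arity}}
\newcommand{\size}{\mathit{size}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\rbody}{\mathit{rbody}}
\newcommand{\depth}{\mathit{depth}}
\newcommand{\flow}{\rightsquigarrow}

\title{Norm-Bounded Logic Programs:\\ Beyond Rule-Boundedness at the Same Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bottom-up evaluation of a logic program with function symbols may run forever, so one looks for decidable conditions that exclude this. The rule-bounded condition of Calautti, Greco, Molinaro and Trubitsyna compares the head of a rule with one body atom, measuring each variable by a multiple of its size. We replace these multiples by \emph{arbitrary} non-negative functions on ground terms, with one restriction: a variable that is repeated in one of the two atoms, or is missing from the body atom, must be measured by a weighted count of symbols. We prove that suitable functions exist if and only if a linear system of polynomial size is feasible. The resulting \emph{norm-bounded} programs are terminating and strictly include the rule-bounded ones. Recognizing them is NP-complete, and takes polynomial time for linear programs. Every class of terminating programs that includes the rule-bounded ones is NP-hard, and if our restriction is dropped, no decidable class of terminating programs includes the resulting class. We also show that the related cycle-bounded condition accepts a non-terminating program.
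\end{abstract}

\noindent\textbf{Keywords:} answer set programming, function symbols, bottom-up evaluation, termination, norms, linear programming

\section{Introduction}

Function symbols let an answer set program work directly on lists and trees. They also allow its grounding to be infinite, and no algorithm can tell in general whether this happens. Termination criteria are decidable conditions which guarantee that the evaluation stops on every finite set of facts.

Many criteria trace the movement of terms between arguments. This is the case for argument-restricted \cite{LL09}, mapping-restricted \cite{CGT13} and bounded programs \cite{GMT13}. Calautti, Greco, Molinaro and Trubitsyna \cite{CGMT16} instead weigh whole atoms. They proved that \emph{rule-bounded} programs, in which a weighted sum of argument sizes does not grow, are terminating and can be recognized in NP. \emph{Size-restricted} programs \cite{CGMT15} refine this idea, and can exploit arguments already known to take finitely many values. Both techniques fix the measure of a term in advance and search only for coefficients. The next example shows what is lost in this way.

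\begin{example}\label{ex:neg}
The program $\PP_{\ref{ex:neg}}$ moves a cursor over an arithmetic expression and pushes minus signs through sums:
\[
\begin{array}{ll}
r_0: & \mathtt{e(T,[\,]) \leftarrow input(T).}\\
r_1: & \mathtt{e(add(neg(X),neg(Y)),C) \leftarrow e(neg(add(X,Y)),C).}\\
r_2: & \mathtt{e(X,[Y|C]) \leftarrow e(add(X,Y),C).}\\
r_3: & \mathtt{e(add(Y,X),C) \leftarrow e(X,[Y|C]).}
\end{array}
\]
Rule $r_2$ enters a summand, and $r_3$ leaves it and swaps the two summands. Seen in isolation, the second argument grows by $r_2$ and the first by $r_3$. Weighting the two sizes by $\alpha_1,\alpha_2\ge0$ does not help: $r_1$ requires $\alpha_1\le0$ and $r_2$ requires $\alpha_2\le\alpha_1$, so both weights vanish. Giving each symbol its own weight also fails, since $r_1$ forces $\mathtt{neg}$ to have weight zero.

Nevertheless, the program terminates. Take the number of symbols in an atom, and add the number of pairs formed by an occurrence of $\mathtt{neg}$ and an occurrence of $\mathtt{add}$ below it. Rules $r_1$, $r_2$ and $r_3$ preserve this quantity.\hfill$\Box$
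\end{example}

One could respond with a richer template of measures, such as matrix interpretations \cite{EWZ08} of some fixed dimension. We show that no template has to be chosen for variables that are not repeated. The space of all functions can be searched exactly, within the complexity bound known for rule-bounded programs.

\medskip\noindent\textbf{Contribution.}
We measure an atom by a constant plus one function for each variable occurrence. Call a variable \emph{simple} if it occurs once in the body atom under consideration and at most once in the head. The functions for simple variables are arbitrary, and need not even be computable. Those for the other variables are weighted counts of symbols. This leads to the class of \emph{norm-bounded} programs, for which we prove the following.
\begin{itemize}
\item Norm-bounded programs are terminating and strictly include the rule-bounded ones (Theorems~\ref{th:sound} and~\ref{th:rb}).
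\item The required functions exist exactly when a linear system of polynomial size is feasible (Theorem~\ref{th:lp}). This is the main technical result. It puts membership in NP, and in PTIME for linear programs (Theorem~\ref{th:upper}).
\item When all variables are simple, this one test subsumes matrix interpretations of every dimension (Proposition~\ref{pr:path}). On one-variable programs and on counter programs it decides termination (Theorem~\ref{th:exact}).
\item Every class between the rule-bounded and the terminating programs is NP-hard (Theorem~\ref{th:hard}). Without the restriction on non-simple variables, no decidable class of terminating programs contains the resulting class (Theorem~\ref{th:undec}).
\end{itemize}
Like the size-restricted technique, ours can start from arguments that any other analysis has shown to take finitely many values. We also show that the second criterion of \cite{CGMT16}, cycle-boundedness, does not imply termination (Proposition~\ref{pr:cycle}). Hence no correct criterion can contain that class.

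\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prel} fixes notation and Section~\ref{sec:def} defines the class. Section~\ref{sec:correct} proves termination and compares it with other classes. Section~\ref{sec:lp} reduces the search for norms to linear constraints, and Section~\ref{sec:complexity} gives upper and lower bounds. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and an open question.

\section{Preliminaries}\label{sec:prel}

\noindent\textbf{Syntax and semantics.}
A \emph{program} $\PP$ is a finite set of positive normal rules in which every variable occurs in the body. Different rules share no variables, and atoms are renamed apart before being unified. We write $\MM(\PP)$ for the minimal model. The program is \emph{terminating} if $\MM(\PP\cup D)$ is finite for every finite set $D$ of facts. Programs with disjunction and negation are treated by splitting heads and deleting negative literals, since the minimal model of the result contains all stable models \cite[Section~3]{CGMT16}.

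An argument $p[i]$ is \emph{limited} if, for every finite $D$, only finitely many terms occur as the $i$-th argument of $p$ in $\MM(\PP\cup D)$.

\medskip\noindent\textbf{Ground terms.}
Let $\Sigma$ consist of the function symbols of $\PP$, together with one constant if $\PP$ has none. For termination it suffices to consider facts over $\Sigma$. Indeed, let $\phi$ replace every maximal subterm whose root is not in $\Sigma$ by a fixed constant of $\Sigma$. Then $\phi$ sends rule instances to rule instances, so it maps $\MM(\PP\cup D)$ into $\MM(\PP\cup\phi(D))$. It is finite-to-one on $\MM(\PP\cup D)$, because every replaced subterm already occurs in $D$. From now on, ground terms and atoms are built from $\Sigma$ and the predicates of $\PP$.

We write $|t|$ for the number of symbol occurrences in a ground term or atom $t$. Given $\kappa:\Sigma\to\mathbb{R}_{\ge0}$, the \emph{weighted size} with weights $\kappa$ is the function defined by
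\[
F(f(t_1,\dots,t_k))=\kappa(f)+F(t_1)+\dots+F(t_k).
\]
The function $\size$ of \cite{CGMT16} is the case $\kappa(f)=\ar(f)$. The size of an atom is the vector of the sizes of its arguments. A real-valued function $F$ is \emph{proper} if $\{t\mid F(t)\le v\}$ is finite for every real $v$. As $\Sigma$ is finite, $\size$ is proper on ground terms.

\medskip\noindent\textbf{Rule-bounded programs.}
The following notions come from \cite{CGMT16}. The \emph{firing graph} has the rules as nodes, and an edge from $r$ to $r'$ when $\head(r)$ unifies with an atom of $\body(r')$. An SCC is a strongly connected component of this graph. The set $\rbody(r)$ contains the body atoms of $r$ that unify with the head of a rule in the SCC of $r$. A program is \emph{linear} if $|\rbody(r)|\le1$ for all $r$.

A program is \emph{rule-bounded} if each SCC $\CC$ admits vectors $\alpha_p$ of positive integers with the following property. Let $r\in\CC$ have a head variable that occurs in no atom of $\body(r)\setminus\rbody(r)$. Then some $B\in\rbody(r)$ contains all head variables and satisfies
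\[
\alpha_q\cdot\size(B)\ \ge\ \alpha_p\cdot\size(\head(r))
\]
for all non-negative sizes of the variables. Here $q$ and $p$ are the predicates of $B$ and $\head(r)$.

\section{Norm-bounded Programs}\label{sec:def}

Fix a program $\PP$ and a set $L$ of arguments known to be limited. The choice $L=\emptyset$ is always available and gives a stand-alone criterion. A variable of a rule $r$ is \emph{bounded} if it occurs in an atom of $\body(r)\setminus\rbody(r)$, or in a body atom at an argument of $L$. A rule is \emph{relevant} if its head has an unbounded variable.

\begin{definition}[Selection]
A \emph{selection} of an SCC $\CC$ contains, for each relevant $r\in\CC$, one rule $\head(r)\leftarrow B$, where $B\in\rbody(r)$ contains all unbounded variables of $\head(r)$. Variables keep the status, bounded or unbounded, that they have in $r$.\hfill$\Box$
\end{definition}

In what follows, $Q$ is a subset of a selection. The heads and bodies of its rules are the \emph{atoms of $Q$}, and different occurrences count as different atoms. A variable of a rule $H\leftarrow B$ of $Q$ is \emph{simple} if it occurs exactly once in $B$ and at most once in $H$. A \emph{slot} is an occurrence of a variable in an atom of $Q$. It is \emph{rigid} if the variable is not simple.

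A \emph{pattern} is a term or atom with slots in place of variables. In particular, the atoms of $Q$ are patterns. A ground term or atom $t$ \emph{matches} a pattern $m$ if it is obtained by replacing each slot leaf of $m$ with a ground term. Different leaves are replaced independently, so matching involves no equality tests. Given a function $F_o$ on ground terms for each slot $o$, we define $F_m(t)$, for $t$ matching $m$, by
\[
F_{f(m_1,\dots,m_k)}(f(t_1,\dots,t_k))=F_{m_1}(t_1)+\dots+F_{m_k}(t_k).
\]
Here $f$ is a function or predicate symbol, and the empty sum is $0$.

\begin{definition}[Norm]\label{def:norm}
A \emph{norm} for $Q$ consists of a real $c_A\ge0$ for each atom $A$ of $Q$, and a function $F_o$ from ground terms to $\mathbb{R}_{\ge0}$ for each slot $o$. For $E$ matching $A$ we write $\|E\|_A=c_A+F_A(E)$, and we require:
\begin{itemize}
\item[(N1)] $\|H\theta\|_H\le\|B\theta\|_B$ for every ground instance $H\theta\leftarrow B\theta$ of a rule of $Q$;
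\item[(N2)] $\|E\|_{B'}\le\|E\|_H$ whenever a head $H$ of $Q$ unifies with a body $B'$ of $Q$ and $E$ matches both;
\item[(N3)] $F_o$ is a weighted size for every rigid slot $o$.
\end{itemize}
The norm is \emph{proper} if $F_o$ is proper for every head slot $o$ of an unbounded variable. It is \emph{strict on} $H\leftarrow B$ if $\|H\theta\|_H+1\le\|B\theta\|_B$ for all ground instances of that rule.\hfill$\Box$
\end{definition}

Condition (N2) lets different rules measure the same ground atom differently. It holds automatically if all the $\|\cdot\|_A$ are restrictions of one function.

\begin{definition}[Norm-bounded programs]\label{def:nb}
The set $Q$ is \emph{norm-bounded} if
\begin{enumerate}
\item $Q$ has a proper norm, or
\item $Q$ has a norm that is strict on some $r\in Q$, and $Q\setminus\{r\}$ is norm-bounded.
\end{enumerate}
The program $\PP$ is \emph{norm-bounded} (with respect to $L$) if every SCC has a norm-bounded selection.\hfill$\Box$
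\end{definition}

The empty set satisfies the first case, so an SCC without relevant rules imposes no condition. In particular, if another technique shows that all arguments are limited, then $\PP$ is norm-bounded with respect to its output.

\begin{example}\label{ex:neg2}
In $\PP_{\ref{ex:neg}}$ with $L=\emptyset$, the only non-empty selection is $\{r_1,r_2,r_3\}$, and all its variables are simple. Let $G(t)$ be $|t|$ plus the number of pairs in $t$ described in Example~\ref{ex:neg}, and let $a(t)$ count the occurrences of $\mathtt{add}$ in $t$. Use $G+a$ for the slots of $\mathtt{X}$ and $\mathtt{Y}$ in $r_1$, and $G$ for all other slots. Put $c_A=3$ for the two atoms of $r_1$, and $c_A=1$ for the others. Then $\|\mathtt{e}(t,t')\|_A=G(t)+G(t')$ for every $A$. So (N1) and (N2) hold with equality, and the norm is proper.\hfill$\Box$
\end{example}

\section{Correctness and expressiveness}\label{sec:correct}

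We first reduce termination to a property of selections. A \emph{derivation} of $Q$ is a sequence $E_0,\dots,E_k$ of ground atoms in which each $E_i\leftarrow E_{i-1}$ is an instance $r_i\theta_i$ of a rule of $Q$. It is \emph{$N$-small} if $|E_0|\le N$ and $|X\theta_i|\le N$ for every $i$ and every bounded variable $X$ of $r_i$. We call $Q$ \emph{tame} if, for every $N$, only finitely many atoms occur in its $N$-small derivations.

\begin{lemma}\label{lem:tame}
If every SCC has a tame selection, then $\PP$ is terminating.
\end{lemma}
\begin{proof}
Fix $D$ and let $M=\MM(\PP\cup D)$. Call a ground rule instance \emph{active} if its body lies in $M$, and let $M_r$ be the set of heads of the active instances of $r$. Then $M=D\cup\bigcup_r M_r$. We show that each $M_r$ is finite, treating the SCCs in topological order.

Let $\CC$ be the current SCC. Let $D_0$ be the union of $D$ and the sets $M_{r'}$ for $r'$ in earlier SCCs, which is finite. Suppose an instance $E\in M\setminus D_0$ of a body atom $B$ of some $r\in\CC$ is derived by a rule $r'$. Then $r'$ has an edge to $r$ and is not in an earlier SCC. Hence $r'\in\CC$ and $B\in\rbody(r)$.

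Consequently, in the active instances of rules $r\in\CC$, the body atoms outside $\rbody(r)$ are instantiated in $D_0$. As the arguments in $L$ are limited, the bounded variables take finitely many values in these instances. So $M_r$ is finite for each non-relevant $r\in\CC$. Add these sets to $D_0$ to obtain $D_1$. Choose $N$ that bounds $|\cdot|$ on $D_1$ and on the values of the bounded variables.

Now take an active instance of a relevant $r\in\CC$. Pass to its selected body atom, then to a rule instance that first derives this atom in the bottom-up evaluation, and repeat until an atom of $D_1$ is met. By the above, all rules used on the way are relevant rules of $\CC$. The process stops because the stage of first derivation decreases. Read backwards, it is an $N$-small derivation of the selection. By tameness, $M_r$ is finite.
\end{proof}

\begin{theorem}\label{th:sound}
Every program that is norm-bounded with respect to a set of limited arguments is terminating.
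\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tame}, it suffices to show that a norm-bounded $Q$ is tame. We use induction on $|Q|$. Take the norm given by Definition~\ref{def:nb}, and an $N$-small derivation with rules $H_i\leftarrow B_i$. Conditions (N1) and (N2) give
\[
\|E_0\|_{B_1}\ge\|E_1\|_{H_1}\ge\|E_1\|_{B_2}\ge\|E_2\|_{H_2}\ge\dots\ge0 .
\]
There are finitely many choices of $E_0$ and $B_1$. So the first value is at most some integer $v$ that does not depend on the derivation.

If the norm is proper, the unbounded variables of each $H_i$ range over a finite set. So do the bounded ones, and $Q$ is tame.

Otherwise the norm is strict on a rule $r$, which is therefore used at most $v$ times, and $Q\setminus\{r\}$ is tame by induction. Put $N_0=N$. Given $N_j$, finitely many atoms occur in the $N_j$-small derivations of $Q\setminus\{r\}$. Applying $r$ to them, with values of at most $N$ symbols for the bounded variables, yields finitely many further atoms, since the unbounded head variables occur in the body. Let $N_{j+1}\ge N_j$ bound $|\cdot|$ on both sets of atoms. Cutting an $N$-small derivation of $Q$ at the uses of $r$ shows that all its atoms satisfy $|E|\le N_{v+1}$.
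\end{proof}

\begin{theorem}\label{th:rb}
Every rule-bounded program is norm-bounded, with respect to any $L$. The converse fails already for $L=\emptyset$.
\end{theorem}
\begin{proof}
For each relevant rule, select the body atom that witnesses rule-boundedness. For a slot $o$ in the $i$-th argument of a $p$-atom $A$, put $F_o=\alpha_p[i]\cdot\size$. This is a proper weighted size. Let $c_A$ be the value of $\alpha_p\cdot\size(A)$ when all variables have size $0$. Then $\|E\|_A=\alpha_p\cdot\size(E)$, so (N1) and (N2) hold. Examples~\ref{ex:neg} and~\ref{ex:neg2} show that the inclusion is strict.
\end{proof}

The same construction covers a much larger family of measures. A \emph{path weighting} gives each node of a ground atom a non-negative weight. The weight may depend in any way on the symbol of the node, and on the symbols and argument indices along the path from the root to it. The weight $\mu(E)$ of an atom $E$ is the sum over its nodes.

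Matrix interpretations are a special case. Let $[f](x_1,\dots,x_k)=v_f+\sum_j M_{f,j}x_j$, with non-negative vectors and matrices of any dimension, and let $\mu(E)$ be the first coordinate of $[E]$. A node labelled $f$ at the end of the path $(f_1,j_1)\cdots(f_l,j_l)$ contributes the first coordinate of $M_{f_1,j_1}\cdots M_{f_l,j_l}v_f$.

\begin{proposition}\label{pr:path}
Suppose that all variables of $Q$ are simple, and that a path weighting satisfies $\mu(H\theta)\le\mu(B\theta)$ for all ground instances of the rules of $Q$. Then $\mu$ induces a norm for $Q$. The norm is proper if $\mu$ is proper, and it is strict on every rule that always decreases $\mu$ by at least $1$.
\end{proposition}
\begin{proof}
Let $c_A$ be the total weight of the nodes of $A$ that are not slots. Let $F_o(t)$ be the total weight of the nodes of $t$ when $t$ is placed at $o$. This does not depend on the other slots, so $\|E\|_A=\mu(E)$. Condition (N3) is void. If some $F_o$ were not proper, varying the term at $o$ alone would show that $\mu$ is not proper.
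\end{proof}

We turn to the cycle-bounded criterion of \cite{CGMT16}. For a linear program, it examines each cyclic path $\pi$ of the firing graph that repeats no edge and consists of relevant rules (with $L=\emptyset$). Unifying each head on $\pi$ with the next recursive body atom gives equations $eq(\pi)$ between sizes. Repeated occurrences of a rule are renamed apart, as they must be for these unifiers to exist. The program is \emph{cycle-bounded} if two conditions hold for every such $\pi$. First, $eq(\pi)$ is satisfiable. Second, for some positive integer vector $\alpha$, the $\alpha$-weighted size of the last head is at most that of the first recursive body atom whenever $eq(\pi)$ holds.

The vector may depend on $\pi$. This leads to a counterexample to Theorems~5 and~6 in the arXiv version of \cite{CGMT16}.

\begin{proposition}\label{pr:cycle}
The following linear program is cycle-bounded but not terminating:
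\[
r_1:\ p(X,s(Y))\leftarrow p(s(X),Y).\qquad
r_2:\ p(s^4(U),V)\leftarrow p(U,s^3(V)).
\]
\end{proposition}
\begin{proof}
Each rule has two outgoing edges. Thus a cyclic path without repeated edges uses $r_1$ some $a\le2$ times and $r_2$ some $b\le2$ times. Its equations are satisfied by a derivation that starts from large enough terms. They force the size vector to change by $(4b-a,\,a-3b)$. If $b=0$, then $\alpha=(1,1)$ gives the weighted change $0$. If $b\ge1$, then $\alpha=(1,2)$ gives $a-2b\le0$. So the program is cycle-bounded.

For $n\ge3$, three applications of $r_1$ followed by one of $r_2$ lead from $p(s^n(0),0)$ to $p(s^{n+1}(0),0)$. So the program is not terminating.
\end{proof}

On programs of this shape our criterion is exact. Consider programs whose rules have at most one body atom. Such a program is a \emph{one-variable program} if no atom contains more than one variable occurrence. It is a \emph{counter program} if, for a fixed $n$, all rules other than facts have the form
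\[
p(s^{h_1}(X_1),\dots,s^{h_n}(X_n))\leftarrow q(s^{b_1}(X_1),\dots,s^{b_n}(X_n))
\]
with distinct variables $X_1,\dots,X_n$.

\begin{theorem}\label{th:exact}
A one-variable program or a counter program is terminating if and only if it is norm-bounded with respect to $L=\emptyset$.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{th:sound}. Let $\PP$ be terminating. Each SCC has exactly one selection $Q$. It is a subset of $\PP$, and hence terminating.

For a one-variable program, let $\mu(E)=\max\{|E'| \mid E'\in\MM(Q\cup\{E\})\}$. This function is proper, and no rule of $Q$ increases it. Every atom $A$ of $Q$ has exactly one slot $o$, which belongs to a simple variable $X$. So $c_A=0$ and $F_o(t)=\mu(A\{X/t\})$ define a proper norm.

For counter programs we use the circulation argument of \cite{KS88}. We show by induction on $|Q|$ that every terminating set $Q$ of counter rules is norm-bounded. View a rule $r$ as above as an edge from $q$ to $p$ with effect $v_r=(h_i-b_i)_i$. In each weakly connected component of this graph, consider the constraints $\alpha\ge0$ and $\gamma_p+\alpha\cdot v_r\le\gamma_q$ for all edges $r$. By strict complementarity in linear programming \cite{GT56}, there are a solution and an integer circulation $y\ge0$ with $w=\sum_r y_rv_r\ge0$ such that:
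\begin{itemize}
\item for every $r$, either $y_r>0$ or the inequality of $r$ is strict;
\item for every $i$, either $\alpha[i]>0$ or $w[i]>0$.
\end{itemize}
Shift $\gamma$ to make it non-negative. Measuring each $p$-atom $E$ by $\gamma_p+\alpha\cdot\size(E)$, with the solution for the component of $p$, gives a norm for $Q$.

If some inequality is strict, a multiple of this norm is strict on the corresponding rule, and the induction hypothesis applies. Otherwise $y>0$, so each component has a closed walk that uses every edge $r$ exactly $y_r$ times. Its effect is $w\ge0$, so it can be repeated forever from large enough counters. Termination forces $w=0$. Hence $\alpha>0$ in every component, and the norm is proper.
\end{proof}

\section{From Norms to Linear Constraints}\label{sec:lp}

Definition~\ref{def:norm} quantifies over arbitrary functions, so it does not yet give an algorithm. We now show that finitely many numbers carry all the information that matters. They are the largest gaps $F_n-F_m$ for certain pairs of patterns $m,n$.

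For a rigid slot $o$ and $f\in\Sigma$, let $o_f$ be the pattern $f(o,\dots,o)$. Let $\Pi$ consist of these patterns, the atoms of $Q$, and their subterms. Two patterns are \emph{compatible} if some ground term or atom matches both. Equivalently, they have no common position carrying two different function or predicate symbols.

\begin{definition}[Flow relation]
The relation $\flow$ is the least relation on $\Pi$ such that:
\begin{itemize}
\item[(a)] $H\flow B'$ if the head $H$ unifies with the body $B'$; $b\flow a$ if $b$ and $a$ are the body slot and the head slot of a simple variable; and $o\flow o_f$ and $o_f\flow o$ for every rigid $o$ and $f\in\Sigma$;
\item[(b)] if $f(m_1,\dots,m_k)\flow f(n_1,\dots,n_k)$, then $m_j\flow n_j$ for all $j$;
\item[(c)] if $m\flow o\flow n$, where $o$ is a slot and $m,n$ are compatible, then $m\flow n$.
\end{itemize}
There is an \emph{arc from $o$ to $o'$ via $m$} if $o$ is a slot, $m\flow o$, the pattern $m$ is not a slot, and $o'$ is a slot of $m$. A slot is \emph{watched} if it can be reached by zero or more arcs from a head slot of an unbounded variable.\hfill$\Box$
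\end{definition}

By induction, related patterns are compatible. An arc says that a value of $o$ may be built on top of a value of $o'$.

\begin{definition}[Constraint systems]
The system $\Sys(Q)$ has the following real unknowns: $c_A\ge0$ for each atom, $g_r\ge0$ for each rule, $\kappa(o,f)\ge0$ for each rigid $o$ and $f\in\Sigma$, $e_X$ for each variable, and $d(m,n)$ for each pair $m\flow n$. We require $d(m,n)\ge0$ when $n$ is a slot. The other constraints are:
\begin{itemize}
\item[(C1)] $c_{B'}+d(H,B')\le c_H$ whenever the head $H$ unifies with the body $B'$;
\item[(C2)] $\sum_{j=1}^k d(m_j,n_j)\le d(m,n)$ for $m=f(m_1,\dots,m_k)\flow f(n_1,\dots,n_k)=n$, including $k=0$;
\item[(C3)] $d(m,n)\le d(m,o)+d(o,n)$ for all $m,o,n$ as in (c);
\item[(C4)] $d(o_f,o)=\kappa(o,f)=-d(o,o_f)$ for every rigid $o$ and $f\in\Sigma$;
\item[(C5)] $e_X=d(b,a)$ if $X$ is simple with body slot $b$ and head slot $a$, and $e_X=0$ if $X$ is simple and absent from the head; if $X$ is not simple, then for all $f\in\Sigma$,
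\[
\textstyle\sum_a\kappa(a,f)-\sum_b\kappa(b,f)+\ar(f)\,e_X\le e_X ,
\]
where $a$ and $b$ range over the head slots and the body slots of $X$;
\item[(C6)] $c_H+\sum_X e_X+g_r\le c_B$ for each rule $r=(H\leftarrow B)$, where $X$ ranges over the variables of $r$.
\end{itemize}
The system $\Sys^+(Q)$ has in addition an unknown $\rho(o)\ge0$ for each watched slot, and the constraints
\begin{itemize}
\item[(C7)] $1+\rho(o')\le\rho(o)+d(m,o)$ for every arc from a watched $o$ to $o'$ via $m$.\hfill$\Box$
\end{itemize}
\end{definition}

\begin{example}
Let $L=\emptyset$. The rules $p(f(X))\leftarrow q(X)$ and $q(Y)\leftarrow p(f(Y))$ are not rule-bounded \cite{CGMT16}. Here only slots flow into slots. So there are no arcs, and the zero vector solves $\Sys^+(Q)$.

Now let $Q$ consist of the rule $p(f(X))\leftarrow p(X)$, with head $H$, body $B$, head slot $a$ and body slot $b$. Then $f(a)\flow b\flow a$, so there is an arc from $a$ to itself, and (C7) requires $d(f(a),a)\ge1$. The other constraints give
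\[
d(f(a),a)\le d(f(a),b)+d(b,a)\le(c_H-c_B)+(c_B-c_H)=0 .
\]
Thus $\Sys^+(Q)$ is infeasible.\hfill$\Box$
\end{example}

In the next two proofs we write $\Delta_X(t)=\sum_aF_a(t)-\sum_bF_b(t)$, where $a$ and $b$ range over the head slots and the body slots of $X$. Every ground instance of a rule then satisfies
\begin{equation}\label{eq:diff}
\|H\theta\|_H-\|B\theta\|_B=c_H-c_B+\sum_X\Delta_X(X\theta).
\end{equation}

\begin{lemma}\label{lem:complete}
If $Q$ has a norm that is strict on $r$, then $\Sys(Q)$ has a solution with $g_r\ge1$. If $Q$ has a proper norm, then $\Sys^+(Q)$ has a solution.
\end{lemma}
\begin{proof}
\emph{Normalization.} Subtract $\inf F_o$ from each $F_o$, and add it to the constant of the atom that contains $o$. This changes no value $\|E\|_A$, and it preserves properness. It also preserves (N3). Indeed, the infimum of a weighted size is the least weight $\lambda$ of a constant. The numbers $\ar(f)-1$ sum to $-1$ over the nodes of a term, so subtracting $\lambda$ amounts to using the non-negative weights $\kappa(f)+(\ar(f)-1)\lambda$. We may thus assume that $\inf F_o=0$ for all slots, and hence that $\inf F_m=0$ for all patterns.

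\emph{A solution of $\Sys(Q)$.} Take $c_A$ and $\kappa(o,f)$ from the norm. Let $g_r=1$ if the norm is strict on $r$, and $g_r=0$ otherwise. Put
\[
e_X=\sup_t\Delta_X(t),\qquad
d(m,n)=\sup\{F_n(t)-F_m(t)\mid t\text{ matches }m\text{ and }n\}.
\]
These suprema are taken over non-empty sets, so none is $-\infty$. If $n$ is a slot, then $d(m,n)\ge0$, because $F_n\ge0$ and $\inf F_m=0$.

The variables in \eqref{eq:diff} are instantiated independently, so the supremum of \eqref{eq:diff} is $c_H-c_B+\sum_Xe_X$. By (N1) and the choice of $g_r$, all $e_X$ are finite and (C6) holds. For a simple variable, (C5) follows from the definitions and from $\inf F_b=0$. For a non-simple variable, (N3) gives
\begin{equation}\label{eq:rigid}
\Delta_X(f(t_1,\dots,t_k))=\sum_a\kappa(a,f)-\sum_b\kappa(b,f)+\sum_j\Delta_X(t_j),
\end{equation}
and taking suprema over the $t_j$ yields (C5). Condition (N2) gives (C1), and (N3) gives (C4). In particular, $d$ is finite on the pairs in (a).

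Constraint (C2) holds with equality, since the arguments of a common match can be chosen independently. Constraint (C3) holds because every ground term matches the slot $o$. These two facts also show that finiteness of $d$ is preserved by (b) and (c). We have therefore obtained a solution of $\Sys(Q)$.

\emph{Constraint (C7).} Let the norm be proper, and consider an arc from $o$ to $o'$ via $m$. Let $m[t]$ be obtained by placing $t$ at one leaf $o'$ of $m$, and fixed ground terms at the other slot leaves. Then
\begin{equation}\label{eq:arc}
F_o(m[t])\le d(m,o)+F_{o'}(t)+\beta ,
\end{equation}
where $\beta$ is the contribution of the fixed terms. The map $t\mapsto m[t]$ is injective, so if $F_o$ is proper, then so is $F_{o'}$. Hence every watched slot has a proper function, and this function attains its infimum $0$. If $o$ is watched, then so are all slots of $m$, and we can choose the fixed terms so that $\beta=0$.

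Give the arc the cost $d(m,o)\ge0$. Suppose that a cycle of arcs through a watched slot $o$ has cost $0$. Composing \eqref{eq:arc} along the cycle gives a map $\Gamma$ on ground terms with $|\Gamma(t)|>|t|$ and $F_o(\Gamma(t))\le F_o(t)$ for all $t$. Iterating $\Gamma$ contradicts the properness of $F_o$. So all cycles through watched slots have positive cost.

The system $\Sys(Q)$ is homogeneous. We can therefore scale our solution until each of the finitely many simple cycles through watched slots costs at least its length. For a watched $o$, let $\rho(o)$ be the maximum of length minus cost over all walks from $o$, including the empty walk. The maximum exists, because deleting a simple cycle from a walk does not lower this quantity. Then $\rho\ge0$, and prefixing an arc to a walk gives (C7).
\end{proof}

For the converse we must rebuild functions from the numbers $d(m,n)$. We charge each term for the cheapest way of assembling it from patterns, with the option of paying a large fixed price for every symbol.

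\begin{lemma}\label{lem:build}
If $\Sys(Q)$ has a solution with $g_r\ge1$, then $Q$ has a norm that is strict on $r$. If $\Sys^+(Q)$ has a solution, then $Q$ has a proper norm.
\end{lemma}
\begin{proof}
Fix a solution, and choose $K\ge1$ with $K\ge|d(m,n)|$ for all $m\flow n$. Keep the constants $c_A$. Let $F_o(t)$ be the minimum of $K|t|$ and of the numbers
\[
d(m,o)+F_m(t),\quad\text{where } m\flow o,\ \ m\text{ is not a slot, and } t\text{ matches }m .
\]
For such $m$, the value $F_m(t)$ involves only proper subterms of $t$, so the recursion is well founded. Since $d(m,o)\ge0$, we have $0\le F_o(t)\le K|t|$.

We claim that
\begin{equation}\label{eq:claim}
F_n(t)\le F_m(t)+d(m,n)\quad\text{whenever $m\flow n$ and $t$ matches both.}
\end{equation}
We use induction on $|t|$. For a given $t$, the cases are treated in the following order.
\begin{enumerate}
\item Neither pattern is a slot. Then they have the same root. Apply the induction hypothesis to the arguments, which are related by (b), and use (C2).
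\item Only $n$ is a slot. Then \eqref{eq:claim} holds by the definition of $F_n$.
\item The pattern $m$ is a slot, and $F_m(t)=d(m',m)+F_{m'}(t)$ for a non-slot $m'\flow m$ that $t$ matches. Then $m'$ and $n$ are compatible, so $m'\flow n$ by (c). Case~1 or~2, followed by (C3), gives
\[
F_n(t)\le F_{m'}(t)+d(m',n)\le F_m(t)+d(m,n).
\]
\item The pattern $m$ is a slot, and $F_m(t)=K|t|$. If $n$ is a slot, then $F_n(t)\le K|t|$ and $d(m,n)\ge0$. Otherwise $F_n(t)\le K(|t|-1)\le K|t|+d(m,n)$.
\end{enumerate}
This proves the claim. Together with (C1), it gives (N2). Applied to $o\flow o_f$ and $o_f\flow o$, and combined with (C4), it gives
\[
F_o(f(t_1,\dots,t_k))=\kappa(o,f)+\sum_jF_o(t_j)
\]
for every rigid $o$. This is (N3).

Next, $\Delta_X(t)\le e_X$ for all $X$ and $t$. For a simple variable that occurs in the head, this is \eqref{eq:claim}. For one that does not, it follows from $F_b\ge0$. For a non-simple variable, it follows from \eqref{eq:rigid} and (C5) by induction on $t$. Now \eqref{eq:diff} and (C6) give $\|H\theta\|_H+g_r\le\|B\theta\|_B$. So (N1) holds, and the norm is strict on every $r$ with $g_r\ge1$.

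Finally, assume (C7). Let $\depth$ count the edges on a longest branch, and let $h\ge1$ bound the depth of the patterns in $\Pi$. We show by induction on $t$ that
\begin{equation}\label{eq:depth}
\depth(t)\le h\,(1+F_o(t)+\rho(o))\quad\text{for every watched }o .
\end{equation}
This is clear if $\depth(t)\le h$ or $F_o(t)=K|t|$. Otherwise $F_o(t)=d(m,o)+F_m(t)$ for a non-slot $m\flow o$. A longest branch of $t$ then passes through a slot $o'$ of $m$, which is replaced by a proper subterm $t'$. The slot $o'$ is watched, and $F_{o'}(t')\le F_m(t)$. By the induction hypothesis and (C7),
\begin{align*}
\depth(t)\le h+\depth(t')&\le h\,(2+F_{o'}(t')+\rho(o'))\\
&\le h\,(1+F_m(t)+d(m,o)+\rho(o)),
\end{align*}
which is \eqref{eq:depth}. There are finitely many ground terms of each depth. So $F_o$ is proper for every watched slot, and in particular for the head slots of unbounded variables.
\end{proof}

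The two lemmas together give the characterization.

\begin{theorem}\label{th:lp}
The set $Q$ has a proper norm if and only if $\Sys^+(Q)$ is feasible. It has a norm that is strict on $r$ if and only if $\Sys(Q)\cup\{g_r\ge1\}$ is feasible.
\end{theorem}

\section{Complexity}\label{sec:complexity}

The input consists of $\PP$, with its terms written out as trees, and of $L$.

\begin{lemma}\label{lem:ptime}
Whether a given selection is norm-bounded can be decided in polynomial time.
\end{lemma}
\begin{proof}
The set $\Pi$ has at most quadratically many patterns, and compatibility is a comparison of two trees. Hence $\flow$, the arcs and the watched slots can be computed in polynomial time. The systems of Theorem~\ref{th:lp} have polynomial size and real unknowns, so linear programming decides their feasibility in polynomial time.

Every subset $Q'$ of a norm-bounded $Q$ is norm-bounded. This follows by induction on $|Q|$, since a norm for $Q$ restricts to a norm for $Q'$. A proper norm remains proper. If the norm is strict on $r$ and $Q\setminus\{r\}$ is norm-bounded, then $Q'\setminus\{r\}$ is norm-bounded by induction. Either this set equals $Q'$, or the restricted norm is strict on $r\in Q'$.

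So the order in which rules are removed does not matter, and the following procedure is correct. Accept if $Q$ has a proper norm. Otherwise look for a rule on which some norm is strict. Reject if there is none, and else remove it and repeat. This solves $O(|Q|^2)$ linear systems.
\end{proof}

\begin{theorem}\label{th:upper}
Deciding whether a program is norm-bounded with respect to a given $L$ is in NP. For linear programs it is in PTIME.
\end{theorem}
\begin{proof}
The firing graph, its SCCs and the bounded variables can be computed in polynomial time. Guess a selection for each SCC and apply Lemma~\ref{lem:ptime}. In a linear program, each SCC has at most one selection.
\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, no correct extension of rule-boundedness can be checked in polynomial time on all programs.

\begin{theorem}\label{th:hard}
Every class that contains all rule-bounded programs and only terminating programs is NP-hard. In particular, rule-boundedness and norm-boundedness with $L=\emptyset$ are NP-complete.
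\end{theorem}
\begin{proof}
Let $\Phi$ be a CNF formula whose clauses are non-empty and contain no complementary literals. Write $\bar\ell$ for the complement of $\ell$. We use one predicate $p$, with a clock argument and one argument for each literal over the variables of $\Phi$.

Each clause $C$ yields one rule. Its head has $s(T)$ as its clock. The argument of a literal $\ell$ in the head is $s(X_\ell)$ if $\bar\ell\in C$, and $X_\ell$ otherwise. The body has one atom $B_\ell$ for each $\ell\in C$. It is obtained from the head by changing $s(T)$ to $T$, $s(X_{\bar\ell})$ to $X_{\bar\ell}$, and $X_\ell$ to $s(X_\ell)$. Every head unifies with every body atom, and every body atom contains all variables of its rule.

Suppose that some assignment satisfies $\Phi$. Give weight $2$ to the true literals, and weight $1$ to the false literals and the clock. If $\ell\in C$ is true, then $B_\ell$ has the same weighted size as the head. So the program is rule-bounded.

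Suppose that $\Phi$ is unsatisfiable. For an assignment $\sigma$, let $E_{k,\sigma}$ be the atom with clock $s^k(0)$, with $s(0)$ at the true literals, and with $0$ at the false ones. Let $D$ consist of all atoms $E_{0,\sigma}$. Each $\sigma$ falsifies some clause $C$. The rule of $C$ has an instance with head $E_{k+1,\sigma}$, and in this instance $B_\ell$ becomes $E_{k,\sigma'}$, where $\sigma'$ is $\sigma$ with $\ell$ made true. By induction on $k$, all atoms $E_{k,\sigma}$ are derived. So the program is not terminating.

This proves hardness. Membership in NP is proved in \cite{CGMT16} for rule-bounded programs, and in Theorem~\ref{th:upper} for norm-bounded ones.
\end{proof}

We finally show that (N3) cannot simply be omitted. Call a program \emph{weakly norm-bounded} if it satisfies Definition~\ref{def:nb} for $L=\emptyset$ when (N3) is dropped.

\begin{theorem}\label{th:undec}
No decidable class contains all linear weakly norm-bounded programs and only terminating programs.
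\end{theorem}
\begin{proof}
Take an instance $(v_1,w_1),\dots,(v_k,w_k)$ of Post's correspondence problem over the digits $\{1,2\}$. We first encode it by matrices, in the usual way \cite{SS78}. Read words as numbers in base $3$, with the least significant digit first. This reading is injective. For an index sequence $u=i_1\cdots i_l$, let $x$ and $y$ be the values of $v_{i_1}\cdots v_{i_l}$ and $w_{i_1}\cdots w_{i_l}$. Put
\[
z(u)=(z_1,\,1,\,x,\,y,\,x^2,\,xy,\,y^2),
\]
where $z_1=0$ for the empty sequence $\epsilon$, and $z_1=(x-y)^2-1$ otherwise. Prefixing an index changes $x$ and $y$ by affine maps with integer coefficients. So $z(iu)=N_iz(u)$ for computable integer matrices $N_i$. Write $N_i=N_i^+-N_i^-$ and $z(\epsilon)=\eta^+-\eta^-$, where all entries on the right are positive integers, and set
\[
M_i=\begin{pmatrix}N_i^+&N_i^-\\N_i^-&N_i^+\end{pmatrix},\qquad
\eta=\begin{pmatrix}\eta^+\\\eta^-\end{pmatrix},\qquad
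\nu(u)=M_{i_1}\cdots M_{i_l}\,\eta .
\]
The vector $\nu(u)$ has $14$ entries, and $\nu_1(u)-\nu_8(u)$ is the first entry of $z(u)$. Thus $u$ is a solution exactly when $\nu_1(u)<\nu_8(u)$.

The program uses lists, the constant $0$, and unary symbols $s$, $a_1,\dots,a_k$ and $q_1,\dots,q_{14}$. Let $\Lambda_{ij}$ be a sequence that contains $M_i[j,j']$ copies of $q_{j'}(X)$ for each $j'$. Writing $\leftrightarrow$ for a pair of opposite rules, we take, for all $i$ and $j$,
\begin{align*}
p([\Lambda_{ij}\,|\,S],Z)&\leftrightarrow p([q_j(a_i(X))\,|\,S],Z),\\
p(S,s^{\eta_j}(Z))&\leftrightarrow p([q_j(0)\,|\,S],Z),\\
p([q_8(X)\,|\,S],Z)&\leftarrow p([q_1(X)\,|\,S],Z).
\end{align*}
This program is linear. Abbreviate $a_{i_1}(\cdots a_{i_l}(t)\cdots)$ by $u(t)$. By induction on $u$, the atoms $p([q_j(u(0))|S],Z)$ and $p(S,s^{\nu_j(u)}(Z))$ can be derived from each other, for all ground $S$ and $Z$.

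Suppose that $u$ is a solution. Using the last rule, from $p(0,s^n(0))$ with $n\ge\nu_1(u)$ we derive $p(0,s^{n'}(0))$ with $n'=n-\nu_1(u)+\nu_8(u)>n$. So the program is not terminating.

Suppose that there is no solution. Every ground term is uniquely of the form $t=u(t')$, where the root of $t'$ is none of the $a_i$. Put $V_j(t)=|t'|\,\nu_j(u)$. Then
\[
V_j(0)=\eta_j,\qquad V_j(a_i(t))=\sum_{j'}M_i[j,j']\,V_{j'}(t),\qquad V_8(t)\le V_1(t).
\]
Also $V_j(t)\ge|t|$, because $\nu_j(u)\ge2^l$ when $u$ has length $l$. Define $W([q_j(t)|t'])=V_j(t)+W(t')$, and $W(t)=|t|$ for all terms $t$ of any other form. By induction, $3W(t)\ge|t|$.

The function $\mu(p(t,t'))=W(t)+|t'|$ is preserved by the paired rules, and the last rule does not increase it. On the atoms that match a given atom of the program, $\mu$ is a constant plus one function for each slot. Each of these functions is $V_j$, $V_j\circ a_i$, $W$ or $|\cdot|$, and is therefore proper. So $\mu$ satisfies (N1), (N2) and properness on every selection, and the program is weakly norm-bounded.

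A decidable class as in the statement would thus decide Post's correspondence problem.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is \cite{CGMT16}, from which we take the firing graph, relevant rules, and the comparison of each head with one recursive body atom. Theorems~\ref{th:sound}, \ref{th:rb} and~\ref{th:upper} extend its termination theorem for rule-bounded programs and its NP bound to a strictly larger class. Theorem~\ref{th:hard} shows that this bound is tight.

The parameter $L$ follows the size-restricted technique \cite{CGMT15}. That technique also relies on inequalities between argument sizes, and for Example~\ref{ex:neg} their only non-negative solution is zero. We do not claim that norm-boundedness with $L=\emptyset$ contains the size-restricted programs or the classes of \cite{LL09,CGT13,GMT13}. They are covered by passing the limited arguments they find as $L$. The POLY-bounded programs of \cite{AZZ17} are defined by a polynomial bound on the depth of derived terms, and recognizing them is EXPTIME-complete.

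Measures other than term size have a long history in top-down termination analysis. Examples are semi-linear norms \cite{BCF94}, norms with unknown coefficients \cite{DDV99}, combinations of norms \cite{GCGL02} and polynomial interpretations \cite{NDGS11}. Matrix interpretations \cite{EWZ08} play a similar role in term rewriting. These methods work within a prescribed form of measure, whereas Theorem~\ref{th:lp} ranges over all functions at simple variables.

Inferring potentials by linear programming is the basis of amortized resource analysis \cite{HJ03}. Potentials that depend on access paths lead there to linear constraints over infinite trees \cite{HR12}, for which decidability results are given in \cite{Bau19}. Those constraints compare weights node by node, while ours compare the values of whole terms.

Several ingredients of our proofs are borrowed. The flow relation is a closure of the kind used in set-based analysis \cite{Hei94}, to which we attach unknown costs. The repeated removal of strictly decreasing rules is standard, and is used for vector addition systems in \cite{KS88,Zul17}. The counter case of Theorem~\ref{th:exact} is an application of that method. The reduction in Theorem~\ref{th:hard} adapts the clause-and-literal construction for multi-dimensional energy games \cite{CDHR10}.

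\section{Conclusions}\label{sec:concl}

In the rule-bounded criterion, the size of a simple variable can be replaced by an arbitrary function without raising the complexity of the test. Theorem~\ref{th:undec} shows that some restriction on the other variables is needed, but its proof repeats variables both in heads and in bodies. We leave open whether (N3) can be dropped, while keeping decidability, when repetitions occur only in heads or only in bodies.

\end{document}
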